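# The Limits of Focused Action Selection with Heuristic Value Bounds under Smooth Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The planner BOIDP selects actions by repeatedly testing the one most likely to reach a heuristic upper bound on the value of the state. We determine, up to logarithmic factors, how the error of this rule after $T$ noisy tests depends on the slack of the bound. We assume action values drawn from a Matérn Gaussian process of smoothness $m>2$ on $[0,1]^d$, an interior maximizer, and a slack in $[0,1]$ that is constant during a run. Then (1) every fixed positive slack gives error $T^{-2(m-1)/(2m+d)}$, which a non-adaptive grid also attains; (2) an exact bound gives error $T^{-1/2}$; and (3) the best slack lies strictly between these cases and gives error $T^{-\xi}$, where $\xi=\min\{1-\frac1m,\ \frac12+\frac{m}{2m+d}\}$. The lower bounds hold for every way of choosing the final action. The exponent $\xi$ is optimal among all algorithms if and only if $d\le 4m/(m-2)$. Above this dimension, the long-run average regret of the tests stays bounded away from zero however small the positive slack is.

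## 1 Introduction

A planner for a continuous action space must solve an optimization problem at every state it visits. When each candidate action needs its own transition model, only a limited number can be tested. Heuristic search already maintains an upper bound on the value of each state, so it is natural to use this bound to direct the tests.

Wang, Jegelka, Kaelbling and Lozano-Pérez [1] do this in BOIDP. They model the action values at a state $s$ by a Gaussian process (GP), and test the action with the highest posterior probability of reaching the bound $h_u(s)$. Their Theorem 1 bounds the planning error by a multiple of
$$\frac{\nu}{1-\gamma}\sqrt{\eta_T/T}.$$
Here $T$ is the number of tests, $\gamma$ is the discount factor, $\eta_T$ is the maximum information gain, and $\nu$ is the largest acquisition value of a tested action. The heuristic enters only through $\nu$, which is not estimated. It is therefore unclear what rate the rule achieves, and how much a better heuristic could improve it.

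In this paper, we answer both questions for one call of the sequential optimizer. We assume noisy tests, a Matérn prior of smoothness $m>2$, and an interior maximizer. Let $\Delta$ be the *slack*, the amount by which $h_u(s)$ exceeds the best action value. For every $\Delta\in[0,1]$, possibly depending on $T$, we prove upper and lower bounds on the error of the returned action that agree up to logarithms. The table shows three cases. Its last column uses the kernel named in the experiments of [1] and the action dimension of their pushing problem.

| Slack $\Delta$ | Smallest achievable error, up to logarithms | $m=5/2,\ d=3$ |
|---|---|---|
| fixed and positive | $T^{-2(m-1)/(2m+d)}$ | $T^{-3/8}$ |
| zero | $T^{-1/2}$ | $T^{-1/2}$ |
| $T^{\xi-1}$, the best choice | $T^{-\xi}$, with $\xi=\min\{1-\frac1m,\frac12+\frac m{2m+d}\}$ | $T^{-3/5}$ |

For comparison, treating $\nu$ as a constant and inserting the estimate of $\eta_T$ from [18] gives $T^{-m/(2m+d)}$, or $T^{-5/16}$ in the example. Every row improves on this rate, and no row can be improved by a power of $T$. In particular, a perfect heuristic is polynomially worse than a slightly loose one.

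For $\Delta\ge T^{-1/2}\log^2T$, we also determine $\nu$ and the cumulative regret up to constant factors. It follows that the bound of [1] does not tend to zero for a fixed positive slack. Finally, we find a critical dimension $4m/(m-2)$. Above it, no slack gives the best rate available to other algorithms, and a constant fraction of the tests is eventually spent on poor actions for every positive slack.

## 2 Related Work

**Planning.** BOIDP calls its optimizer inside real-time dynamic programming (RTDP) [3]. Efroni et al. [19] study how given approximation errors affect RTDP. We study the size of the error that the optimizer produces.

**Bayesian optimization with a target.** Maximizing the probability of reaching a target is due to Kushner [4], and Jones [5] discusses its sensitivity to the target. Calvin and Žilinskas [6] analyze a rule of this type for the Wiener prior on an interval. The principle that such rules make the posterior deviation proportional to the distance from the target comes from this line of work.

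The bound in [1] rests on the analysis of GP-EST [2], which is also used for max-value entropy search [7]. Later work considers a known optimal value [8], a target sampled from the posterior [9], and a threshold for good actions [10]. We know of no earlier matching upper and lower bounds in terms of the slack for smooth priors.

**Rates for smooth functions.** The lower bounds of Scarlett et al. [20] concern the worst function in an RKHS ball. For sample paths, Scarlett [12] shows that the optimal cumulative regret in one dimension is $\sqrt T$ up to logarithms. Iwazaki [13] obtains this upper bound for GP-UCB with Matérn priors under a condition relating $m$ and $d$. Both use quadratic growth at the maximizer, as we do. Our bound for an exact target has this order for all $m>2$ and all $d$.

Our counting argument is a local version of the determinant potential of Srinivas et al. [11]. Localization to small cubes appears in Janz et al. [14]. The benchmark exponent $1-1/m$ is that of Polyak and Tsybakov [15] for Hölder classes, and staged sampling for it is studied by Belitser et al. [16]. The conflict between cumulative regret and final error is known from finite bandits [17].

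## 3 Problem formulation

We fix a state and omit it from the notation. The action space is $A=[0,1]^d$. The action-value function $Q$ is a centered GP with a known Matérn kernel $\kappa$ of smoothness $m>2$ and unit variance. We use only that its spectral density is bounded above and below by multiples of $(1+|\omega|)^{-2m-d}$. Such a process has $C^2$ paths.

Testing $a_t$ returns $y_t=Q(a_t)+\epsilon_t$. As in Theorem 1 of [1], the noise terms are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. We write $\mu_t$, $\sigma_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ for the usual GP posterior quantities computed from the first $t$ tests. We also set $\tau_t^2(a)=\operatorname{tr}\mathrm{Cov}_t(\nabla Q(a))$.

The heuristic value is
$$h=\max_A Q+\Delta,\qquad \Delta\in[0,1].$$
The number $\Delta$ may depend on the budget $T$, but not on $t$ or $Q$. Algorithm 5 of [1] tests
$$a_t\in\operatorname*{arg\,min}_{a\in A}G_t(a),\qquad G_t(a)=\frac{h-\mu_{t-1}(a)}{\sigma_{t-1}(a)},\tag{1}$$
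with ties broken by a measurable function of $h$ and the data. Let $g_t=G_t(a_t)$ and $\nu=\max_{t\le T}g_t$.

The *error* of an action is $r(a)=\max_AQ-Q(a)$, and the cumulative regret is $R_T=\sum_{t\le T}r(a_t)$. A *recommendation* $\hat a\in A$ is any measurable, possibly randomized, function of $h$, $\Delta$ and the data. It may therefore use the exact value of $\max_A Q$. In a planning problem with a single decision, $r(\hat a)$ is exactly the value lost by the returned policy.

Let $\mathcal I$ be the event that $Q$ is maximized in the interior of $A$. Our results are conditional on $\mathcal I$, with a failure probability $\delta$. The positive constants $c,C,T_0$, and those implicit in $\asymp$, depend only on $\kappa,d,\sigma,\delta$. They never depend on $T$ or $\Delta$.

## 4 Our approach: counting tests by distance from the optimum

### 4.1 Where the tests go

This subsection introduces the quantities in our theorem with an informal calculation. Set
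$$p=2+\frac dm,\qquad \alpha=\frac d2-\frac dm>0 .$$
Rule (1) drives $\sigma_T(a)$ to about $(\Delta+r(a))/\nu$. The actions with $\Delta+r(a)\approx x$ fill a shell of volume $x^{d/2}$. Reducing the deviation to $u$ costs about $u^{-2}$ tests in each cube of side $u^{1/m}$. The shell should therefore receive about
$$(\nu/x)^2+\nu^p x^{\alpha-2}$$
tests. When $\alpha>2$, the second term is largest in the shells farthest from the optimum.

Summing over dyadic $x$ and equating the total with $T$ suggests the following definitions:
$$\Delta_T=\frac{\log^2T}{\sqrt T},\qquad \bar\Delta=\max\{\Delta,\Delta_T\},\qquad J_i=\int_{\bar\Delta}^2x^{\alpha-i-1}\,dx\quad(i=1,2),$$
$$b=\min\Big\{\bar\Delta\sqrt T,\ (T/J_2)^{1/p}\Big\},\qquad \mathcal E=\max\Big\{\bar\Delta/b^2,\ (\bar\Delta/b)^{2-2/m}\Big\}.$$
Here $b$ is the predicted value of $\nu$, and $\mathcal E$ is the predicted posterior variance of the gradient at the optimum.

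With $\alpha_0=\min\{\alpha,1/2\}$ we have $J_i\le C\bar\Delta^{\alpha_0-i}$, so $T/J_2\ge cT^{\alpha_0/2}$. Hence for large $T$ we have $b\ge\log^2T$, with equality when $\Delta\le\Delta_T$.

### 4.2 Bounding posterior variances

Let $\mathcal H$ be the RKHS of $\kappa$ on $A$, with norm $\|\cdot\|$. It contains all smooth functions. For a fixed $\phi\in C_c^\infty(\mathbb R^d)$, rescaling the Fourier integral gives
$$\|\phi((\cdot-z)/\ell)\|\le C\ell^{-m}\qquad(0<\ell\le1).\tag{2}$$
From now on, $\phi$ denotes a smooth function with values in $[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$.

Let $L$ be a point evaluation of a function or of one of its directional derivatives. The posterior precision form on $\mathcal H$ is $\|\psi\|^2+\sigma^{-2}\sum_{i\le t}\psi(a_i)^2$. By Cauchy–Schwarz, every nonzero $\psi\in\mathcal H$ gives
$$\mathrm{Var}_t(LQ)\ge\frac{(L\psi)^2}{\|\psi\|^2+\sigma^{-2}\sum_{i\le t}\psi(a_i)^2}.\tag{3}$$
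Taking $\psi$ constant or linear shows that $\sigma_t,\tau_t\ge cT^{-1/2}$ on $A$ for $t\le T$.

For upper bounds, fix an integer $k>m$. On a cube $B\subset A$ of side $\ell$, let $I_B$ denote tensor-product Lagrange interpolation at $k^d$ equally spaced *nodes*. Put $u=\ell|\omega|$. By Taylor's theorem, interpolating $a\mapsto e^{i\langle\omega,a\rangle}$ has error at most $C\min\{1,u^k\}$ on $B$, and the gradient has error at most $C\ell^{-1}\min\{u,u^k\}$. Integrating the squares against $|\omega|^{-2m-d}$ gives, for $a\in B$,
$$\mathbb E\,|(Q-I_BQ)(a)|^2\le C\ell^{2m},\qquad \mathbb E\,|\nabla(Q-I_BQ)(a)|^2\le C\ell^{2m-2}.\tag{4}$$
Posterior variances are at most prior variances, so
$$\tau_t(a)\le C\Big(\ell^{-1}\max_{\text{nodes of }B}\sigma_t+\ell^{m-1}\Big)\qquad(a\in B).\tag{5}$$

We also use standard facts about Gaussian measures [21]. In particular, for a finite-dimensional subspace $E\subset\mathcal H$, we can write $Q=Q_\perp+\theta$, where $\theta$ is a standard Gaussian element of $E$ independent of $Q_\perp$.

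## 5 Theoretical analysis

**Theorem 1 (Error and regret for every slack).** *In the setting of Sec. 3, fix $\delta\in(0,1)$. For all $T\ge T_0$, all $\Delta\in[0,1]$, and every recommendation $\hat a$ following rule (1), the statements below hold with probability at least $1-\delta$ conditionally on $\mathcal I$.*

*(a) $r(\hat a)\ge c\,\mathcal E$.*

*(b) If $\Delta\ge\Delta_T$, every maximizer $\tilde a$ of $\mu_T$ satisfies $r(\tilde a)\le C\mathcal E\log T$. Moreover,*
$$\nu\asymp b,\qquad R_T\asymp\Delta T+b^pJ_1 .$$

*(c) If $\Delta<\Delta_T$, then $\mathcal E=T^{-1/2}/\log^2T$ and $R_T\le C\sqrt T\log^2T$. Hence a tested action chosen uniformly at random has mean error at most $CT^{-1/2}\log^2T$.*

*Proof.* The argument has four parts: (1) $Q$ is quadratic around its maximizer and the confidence intervals are valid (Claims 1.1–1.2); (2) each shell receives a limited number of tests (Claims 1.3–1.4); (3) these counts determine $\nu$ and $R_T$ and bound the error of $\tilde a$ (Claims 1.5–1.6); and (4) the tests cannot detect a small tilt that preserves the maximum value (Claim 1.7). We take $T$ large throughout.

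For $K\ge1$, let $\mathcal Q_K$ be the set of $C^2$ functions on $A$ with three properties: the Hessian has norm at most $K$; there is a maximizer $a^*$ at distance at least $1/K$ from the boundary; and $r(a)\ge|a-a^*|^2/K$ on $A$. These functions also satisfy $r(a)\le K|a-a^*|^2$.

**Claim 1.1:** The maximizer of $Q$ is almost surely unique, $\mathbb P(\mathcal I)>0$, and $\mathbb P(Q\in\mathcal Q_K\mid\mathcal I)\to1$ as $K\to\infty$.

**Proof of Claim 1.1:** Write $Q(a)=Q_\perp(a)+\langle\theta,a\rangle$, where $\theta$ is a nondegenerate Gaussian vector independent of $Q_\perp$. The function $M(\theta)=\max_AQ$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every $\theta$. At such a point every maximizer equals $a^*=\nabla M(\theta)$. There is also a finite $K'>0$ such that, for all $v\in\mathbb R^d$ and $a\in A$,
$$Q(a)+\langle v,a\rangle\le M(\theta+v)\le M(\theta)+\langle v,a^*\rangle+K'|v|^2 .$$
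Taking $v=(a-a^*)/(2K')$ gives $r(a)\ge|a-a^*|^2/(4K')$. So almost every path in $\mathcal I$ belongs to some $\mathcal Q_K$.

Finally, the support of the prior contains all smooth functions, so $\mathbb P(\mathcal I)>0$. Q.E.D.

The next claim needs care because $h$ depends on $Q$. As a result, $\mu_t$ is not the true conditional mean given everything the rule knows.

**Claim 1.2:** Let $\zeta=C\sqrt{\log T}$ with $C$ large. With probability $1-o(1)$, uniformly in $\Delta$,
$$|Q-\mu_t|\le\zeta\sigma_t\quad\text{and}\quad|\nabla Q-\nabla\mu_t|\le\zeta\tau_t\qquad\text{on $A$, for all }0\le t\le T.\tag{6}$$
This holds for rule (1), and for every sampling rule that depends on $Q$ only through the observations.

**Proof of Claim 1.2:** First consider a rule of the second kind. Given the data, $Q-\mu_t$ is centered Gaussian with covariance $\mathrm{Cov}_t$. A union bound gives (6), with $\zeta/4$ in place of $\zeta$, on a grid of spacing $T^{-2}$, except with probability $T^{-6}$.

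All moments of $\|Q\|_{C^2}$ are finite. By Jensen's and Markov's inequalities, $\|Q-\mu_t\|_{C^2}\le T$ for all $t\le T$, except with probability $T^{-6}$. The functions $\sigma_t$ and $\tau_t$ are $C$-Lipschitz and at least $cT^{-1/2}$. Hence (6) holds on all of $A$ with $\zeta/2$, except with probability $T^{-5}$. In particular, this applies to rule (1) when $h$ is a fixed number.

Now let $h=\max Q+\Delta$, and let $U$ be independent and uniform on $[0,1/T]$. Put $Q'=Q+U$, so that $h=\max Q'-U+\Delta$. We make two changes to the joint law of $(Q',U,\text{data})$.

First, generate the observations from $Q'$ instead of $Q$. The Kullback–Leibler divergence is at most $1/(2\sigma^2T)$, so the change in total variation is $o(1)$. Second, draw $Q'$ from the prior, independently of $U$. Constants belong to $\mathcal H$, so by the Cameron–Martin formula this change is $O(1/T)$.

After these changes, $h$ has conditional density at most $T$ given $Q'$, and $\mathbb P(|h|>T)=o(1)$. Integrating the bound for fixed $h$ over $[-T,T]$ shows that $Q'$ violates (6) with $\zeta/2$ with probability at most $o(1)+2T^2\cdot T^{-5}$. This probability is therefore $o(1)$ under the original law too. Since $|Q-Q'|\le1/T\le\zeta\sigma_t/2$ and $\nabla Q=\nabla Q'$, the claim follows. Q.E.D.

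**Claim 1.3:** There is $c_0>0$ with the following property. Let $0<u\le1$, let $B\subset A$ be a cube of side at most $c_0u^{1/m}$, and suppose $\sigma_{t_0}\le\Lambda u$ on $B$. For any sequence of tests, at most $Cu^{-2}\log(2+\Lambda)$ times $t>t_0$ satisfy both $a_t\in B$ and $\sigma_{t-1}(a_t)\ge u$.

**Proof of Claim 1.3:** Let $Z$ be the vector of values of $Q$ at the $n=k^d$ nodes of $B$, and let $\Sigma_t=\mathrm{Cov}_t(Z)+u^2I$. Write $I_BQ(a)=l(a)^\top Z$, where $|l(a)|\le C$. For small $c_0$, (4) shows that $Q(a)-l(a)^\top Z$ has posterior deviation at most $u/2$.

At a counted time, put $\hat\sigma=\sigma_{t-1}(a_t)\in[u,1]$, $l=l(a_t)$ and $v=\mathrm{Cov}_{t-1}(Z,Q(a_t))$. Then
$$l^\top v\ge\hat\sigma^2/2,\qquad l^\top\Sigma_{t-1}l\le(3\hat\sigma/2)^2+Cu^2\le C\hat\sigma^2 .$$
By Cauchy–Schwarz, $v^\top\Sigma_{t-1}^{-1}v\ge c\hat\sigma^2$. Since $\Sigma_t=\Sigma_{t-1}-vv^\top/(\hat\sigma^2+\sigma^2)$,
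$$\frac{\det\Sigma_t}{\det\Sigma_{t-1}}=1-\frac{v^\top\Sigma_{t-1}^{-1}v}{\hat\sigma^2+\sigma^2}\le1-cu^2 .$$
The determinant never increases and is always at least $u^{2n}$. At time $t_0$ it is at most $((1+\Lambda^2)u^2)^n$ by Hadamard's inequality. The count follows. Q.E.D.

Fix $K$ with $\mathbb P(Q\notin\mathcal Q_K\mid\mathcal I)\le\delta/3$. In Claims 1.4–1.6 we assume that $Q\in\mathcal Q_K$ and that (6) holds. Put $w=h-Q=\Delta+r$. From (1) and (6),
$$(g_t-\zeta)\,\sigma_{t-1}(a)\le w(a)\ \text{ for all }a\in A,\qquad w(a_t)\le(g_t+\zeta)\,\sigma_{t-1}(a_t).\tag{7}$$

A *level* is a number $x=2^j\bar\Delta\le1+d$ with $j\ge0$ an integer. The shells
$$A_x=\{a\in A:\ x\le\bar\Delta+|a-a^*|^2<2x\}$$
partition $A$. We call the level $x=\bar\Delta$ *exceptional* if $\Delta<\Delta_T$. We have $w\le Cx$ on every shell, and $w\ge cx$ on every non-exceptional shell.

**Claim 1.4:** Let $x$ be a non-exceptional level, $\beta\ge\log T$, and $0<\rho\le\sqrt{2x}$. The number of $t\le T$ with $a_t\in A_x$, $|a_t-a^*|\le\rho$ and $g_t\le\beta$ is at most $Cn(\beta)$, where
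$$n(\beta)=(\beta/x)^2\big[1+\rho^d(\beta/x)^{d/m}\big].$$

**Proof of Claim 1.4:** Choose a cube $B\subset A$ of side $\min\{1,2\rho\}$ containing all points of $A$ within $\rho$ of $a^*$. On $B$ we have $w\le Cx$.

Put $\beta_j=2^j\zeta$. Divide the counted times into class $0$, where $g_t<2\zeta$, and classes $j\ge1$, where $\beta_j\le g_t<2\beta_j$. By (7), every time in class $j$ has
$$\sigma_{t-1}(a_t)\ge u_j:=cx/\beta_j .$$
For this class, split $B$ into at most $C(1+\rho^du_j^{-d/m})$ cubes to which Claim 1.3 applies.

For $j\ge1$, let $t_0+1$ be the first time in the class. The first inequality of (7) gives $\sigma_{t_0}\le2w/\beta_j\le Cu_j$ on $B$. So $\Lambda$ is a constant, and the class has at most $Cn(\beta_j)$ times. For $j=0$, take $t_0=0$ and $\Lambda=1/u_0\le T$. This class has at most $Cn(\zeta)\log T$ times.

For $\lambda\ge1$ we have $\lambda^2n(\beta)\le n(\lambda\beta)\le\lambda^pn(\beta)$. Hence the sum over classes $j\ge1$ with $\beta_j\le\beta$ is at most $Cn(\beta)$. Also $n(\zeta)\log T\le n(\zeta\sqrt{\log T})\le Cn(\beta)$. Q.E.D.

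**Claim 1.5:** We always have $\nu\le Cb$, and the statements about $\nu$ and $R_T$ in (b) and (c) hold.

**Proof of Claim 1.5:** Apply (7) at $a^*$ and use $\sigma_t\ge cT^{-1/2}$. This gives
$$\nu\le\zeta+C\Delta\sqrt T.\tag{8}$$
Let $\beta=\max\{\nu,\log T\}$. By Claim 1.4 with $\rho=\sqrt{2x}$, a non-exceptional shell contains at most $C[(\beta/x)^2+\beta^px^{\alpha-2}]$ tests. Sums over levels satisfy $\sum_xx^{\alpha-i}\asymp J_i$. The innermost shell contributes at most $C\bar\Delta T$ to the regret, so
$$R_T\le C\big(\bar\Delta T+\beta^2/\bar\Delta+\beta^pJ_1\big).\tag{9}$$

If $\Delta<\Delta_T$, then (8) gives $\beta\le C\log^2T=Cb$. The last term of (9) is $o(\sqrt T)$ because $J_1\le C\bar\Delta^{\alpha_0-1}$. This proves (c). Assume from now on that $\Delta\ge\Delta_T$.

*Lower bound on $\nu$.* Let $N(\beta)=\beta^2/\Delta^2+\beta^pJ_2$. Summing the shell counts gives $T\le CN(\beta)$. By definition $T\le N(b)\le2T$, and $N(\lambda b)\le\lambda^2N(b)$ for $\lambda\le1$. Hence $\beta\ge cb$. Since $b\ge\log^2T$, it follows that $\nu=\beta\ge cb$ and that $\zeta/\nu\to0$. Applying (7) at a time with $g_t=\nu$ now gives
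$$\sigma_T\le2w/\nu\quad\text{on }A.\tag{10}$$

*Upper bound on $\nu$.* Choose a constant $c_1>0$ such that the disjoint annuli
$$D_x=\{a:\ c_1x\le|a-a^*|^2<2c_1x\}$$
lie in $A$ for all levels $x$. Let $N_x$ be the number of tests in $D_x$. On $D_x$ we have $r\ge cx$, and $\sigma_T\le Cx/\nu$ by (10).

Put $\ell_x=C_1(x/\nu)^{1/m}$ with $C_1$ large. Suppose first that $\ell_x\le c\sqrt x$ with $c$ small. Then $D_x$ contains at least $c(\sqrt x/\ell_x)^d$ disjoint balls of radius $2\ell_x$. At the center $z$ of each ball, apply (2) and (3) with $\psi=\phi((\cdot-z)/\ell_x)$. We get
$$c(\nu/x)^2\le C\ell_x^{-2m}+\sigma^{-2}\,\#\{\text{tests in the ball}\}.$$
For large $C_1$, each ball therefore contains at least $c(\nu/x)^2$ tests, and $N_x\ge c\nu^px^{\alpha-2}$.

If instead $\ell_x>c\sqrt x$, then $\nu^px^{\alpha-2}=(\nu/x)^2(C_1\sqrt x/\ell_x)^d\le C(\nu/x)^2$. In both cases,
$$\nu^px^{\alpha-2}\le CN_x+C(\nu/x)^2.\tag{11}$$
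By (8) and $\zeta/\nu\to0$, we have $\nu\le C\Delta\sqrt T$. Summing (11) then gives $\nu^pJ_2\le CT$. These two bounds say that $\nu\le Cb$.

*Regret.* The upper bound follows from (9) and $b^2/\Delta\le\Delta T$. For the lower bound, multiply (11) by $x$ and sum to get
$$\nu^pJ_1\le CR_T+C\nu^2/\Delta .$$
Fix a unit vector $e$. Apply (3) with $\psi(a)=\langle a-a^*,e\rangle$ at the point $a^*+\sqrt{c_1\Delta}\,e$. Since $\sum_t\psi(a_t)^2\le KR_T$, (10) gives
$$C\Delta^2/\nu^2\ge\Delta/(1+R_T).$$
As $\nu^2/\Delta\to\infty$, we get $R_T\ge c\nu^2/\Delta$. Hence $R_T\ge c(b^2/\Delta+b^pJ_1)$. Finally, $\Delta J_2\le J_1$ implies $\Delta T\le\Delta N(b)\le b^2/\Delta+b^pJ_1$. Q.E.D.

**Claim 1.6:** If $\Delta\ge\Delta_T$, then $r(\tilde a)\le C\mathcal E\log T$.

**Proof of Claim 1.6:** Suppose $\mu_t(a)\ge\mu_t(a^*)$, and let $\bar\tau$ be the maximum of $\tau_t$ on the segment from $a^*$ to $a$. By (6),
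$$r(a)\le(Q-\mu_t)(a^*)-(Q-\mu_t)(a)\le\zeta\bar\tau\,|a-a^*|\le\zeta\bar\tau\sqrt{Kr(a)} .$$
Therefore
$$r(a)\le K\zeta^2\bar\tau^2.\tag{12}$$

By (6) and (10), $r(\tilde a)\le(2\zeta/\nu)(2\Delta+r(\tilde a))$, so $r(\tilde a)\le\Delta$. The segment from $a^*$ to $\tilde a$ thus lies within $\sqrt{K\Delta}$ of $a^*$. Each of its points belongs to a cube in $A$ of side
$$\ell=\min\{\sqrt\Delta,\ (\Delta/b)^{1/m}\},$$
on which $\sigma_T\le C\Delta/b$. By (5), $\bar\tau^2\le C(\Delta/b)^2\ell^{-2}=C\mathcal E$. Now apply (12). Q.E.D.

The last claim applies to any sampling rule and recommendation that depend on $Q$ only through $\max_AQ$ and the observations.

**Claim 1.7:** Fix $K,M\ge1$ and $\delta'>0$. Let $\ell>0$ and $\varepsilon=\ell^{m-1}$. Let $W$ be the event that $Q\in\mathcal Q_K$ and
$$\sum_{t\le T:\ |a_t-a^*|\le3\ell}\big(|a_t-a^*|^2+\varepsilon^2\big)\le M/\varepsilon^2 .\tag{13}$$
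There are $c',\ell_0>0$, independent of $T$ and of the rules, such that for all $\ell\le\ell_0$,
$$\mathbb P\big(W\text{ and }r(\hat a)<c'\varepsilon^2\big)\le\delta' .$$

**Proof of Claim 1.7:** Constants in this proof may also depend on $K,M,\delta'$. By conditioning on their internal randomness, we may assume that the rules are deterministic.

*A tilt that preserves the maximum.* Tile $\mathbb R^d$ by cubes of diameter $\ell$. Consider the centers $z$ whose ball of radius $2\ell$ lies in $A$. For small $\ell$, these include the center of the tile containing $a^*$ whenever $Q\in\mathcal Q_K$. Let $P_z$ be the closed ball of radius $\ell$ about $z$. Fix a unit vector $e$, and put
$$\psi_0(a)=\phi((a-z)/\ell),\qquad\psi_1(a)=\langle a-z,e\rangle\,\psi_0(a).$$
For $|\lambda|\le\varepsilon$, define
$$\Phi_{z,\lambda}Q=Q+\chi_\lambda,\qquad \chi_\lambda=\lambda\psi_1-\Big[\max_{P_z}(Q+\lambda\psi_1)-\max_{P_z}Q\Big]\psi_0 .$$
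Since $\psi_0=1$ on $P_z$, this map preserves the maximum over $P_z$. The bracket has absolute value at most $\varepsilon\ell$. By (2), $\|\chi_\lambda\|\le C\varepsilon\ell^{1-m}=C$.

Suppose that $Q\in\mathcal Q_K$ and that $a^*$ lies in the tile of $z$. Then
$$\chi_\lambda(a)=\big(\lambda\langle a-a^*,e\rangle-q_\lambda\big)\psi_0(a),\qquad q_\lambda=\max_{a'\in P_z}\big(\lambda\langle a'-a^*,e\rangle-r(a')\big)\in[0,K\varepsilon^2].\tag{14}$$
Outside $P_z$ we have $|a-a^*|\ge\ell/2\ge K\varepsilon$ for small $\ell$, because $m>2$. There, $\chi_\lambda(a)\le\varepsilon|a-a^*|\le r(a)$. So $\Phi_{z,\lambda}Q$ has the same maximum over $A$ as $Q$, and attains it in $P_z$. A given observation sequence $y$ therefore produces the same tests and the same $\hat a$ under both functions.

*Change of measure.* Write $Q=Q_\perp+\theta_z$, with $\theta_z$ standard Gaussian in the span of $\psi_0$ and $\psi_1$. Fix $Q_\perp$. The map $\Phi_{z,\lambda}$ adds $\lambda$ to the coefficient of $\psi_1$. It shifts the coefficient of $\psi_0$ by an amount that depends only on the coefficient of $\psi_1$. It is therefore a bijection of the plane that preserves Lebesgue measure.

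Let $\Phi_{z,\lambda}$ act on pairs $(Q,y)$ by leaving $y$ unchanged. Let $F_z\subset W$ be any event on which $a^*$ lies in the tile of $z$. Comparing the Gaussian densities of $\theta_z$ and $y$ gives
$$\mathbb P(\Phi_{z,\lambda}F_z)=\mathbb E\big[\mathbf 1_{F_z}e^{-X_\lambda}\big],$$
$$X_\lambda=\langle\theta_z,\chi_\lambda\rangle_{\mathcal H}+\tfrac12\|\chi_\lambda\|^2+\frac1{2\sigma^2}\sum_t\big(\chi_\lambda(a_t)^2-2\epsilon_t\chi_\lambda(a_t)\big).$$
The support of $\psi_0$ lies within $3\ell$ of $a^*$, so (13) and (14) give $\sum_t\chi_\lambda(a_t)^2\le C$. Also $\chi_\lambda+\chi_{-\lambda}=-(q_\lambda+q_{-\lambda})\psi_0$. Using $\varepsilon^2\ell^{-m}=\ell^{m-2}$, we obtain
$$X_\lambda+X_{-\lambda}\le C+C\ell^{m-2}\|\theta_z\|+C\varepsilon^2\Big|\sum_t\epsilon_t\psi_0(a_t)\Big|.\tag{15}$$

There are $O(\ell^{-d})$ centers, so $\max_z\|\theta_z\|\le\ell^{2-m}$ with probability tending to $1$ as $\ell\to0$. Given $Q$, the last sum in (15) is a martingale. Stop it before the number of tests within $3\ell$ of $a^*$ exceeds $M\varepsilon^{-4}$. The stopped sum has variance at most $\sigma^2M\varepsilon^{-4}$, and on $W$ it equals the full sum.

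By Chebyshev's inequality, there is thus an event $W'\subset W$ with $\mathbb P(W\setminus W')\le\delta'/2$ on which the right side of (15) is bounded by a constant. For $F_z\subset W'$, the arithmetic–geometric mean inequality gives
$$\mathbb P(\Phi_{z,\lambda}F_z)+\mathbb P(\Phi_{z,-\lambda}F_z)\ge c\,\mathbb P(F_z).\tag{16}$$

*Many tilts.* For a positive integer $n$, let
$$F=W'\cap\{|\hat a-a^*|<\varepsilon/(2Kn)\},$$
and split $F$ into events $F_z$ according to the tile containing $a^*$. On $F_z$, the point $\hat a$ is interior to $P_z$ and $|\partial_eQ(\hat a)|<\varepsilon/(2n)$. Hence $\Phi_{z,\lambda}F_z$ is contained in the event
$$H_{z,\lambda}=\big\{Q\text{ has a maximizer in }P_z,\ \ |\partial_eQ(\hat a)-\lambda|<\varepsilon/(2n)\big\}.$$

Let $\lambda$ range over $\pm\varepsilon/n,\pm2\varepsilon/n,\dots,\pm\varepsilon$. Events with different $\lambda$ are disjoint. The maximizer is almost surely unique, and it belongs to a bounded number of balls $P_z$. So $\sum_{z,\lambda}\mathbb P(H_{z,\lambda})\le C$, and summing (16) gives $\mathbb P(F)\le C/n$. Choose $n$ so that this is at most $\delta'/2$. On $W'\setminus F$ we have $r(\hat a)\ge\varepsilon^2/(4K^3n^2)$. Q.E.D.

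It remains to prove (a). Assume $Q\in\mathcal Q_K$ and (6). We verify (13) for $\varepsilon^2=\mathcal E$, that is, for $\ell=\mathcal E^{1/(2m-2)}$. Since $\mathcal E\le\bar\Delta/b\le1/\log^2T$, this $\ell$ tends to zero uniformly in $\Delta$.

Only levels $x\le\bar\Delta+9\ell^2$ contribute to (13). For these levels, put $\rho=\min\{3\ell,\sqrt{2x}\}$. There are two cases.

- If $\mathcal E=(\bar\Delta/b)^{2-2/m}$, then $\ell^m=\bar\Delta/b$. So $\rho^mb/x\le C$ and $\ell^2(b/\bar\Delta)^2=1/\mathcal E$.
- Otherwise $\mathcal E=\bar\Delta/b^2$ and $\ell\ge(\bar\Delta/b)^{1/m}\ge\bar\Delta^{1/2}$. Then $x\le10\ell^2$, so $\rho^mb/x\le Cb\ell^{m-2}=C\bar\Delta^{1/2}/\ell\le C$. Also $\bar\Delta(b/\bar\Delta)^2=1/\mathcal E$.

By Claim 1.4 with $\beta=Cb\ge\nu$, each of these shells has at most $C(b/x)^2$ tests within $3\ell$ of $a^*$. The same holds for an exceptional shell, since then $T=(b/\bar\Delta)^2$. The left side of (13) is therefore at most
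$$C\sum_x\big(\min\{\ell^2,x\}+\mathcal E\big)(b/x)^2\le C\big(\min\{\ell^2,\bar\Delta\}+\mathcal E\big)(b/\bar\Delta)^2\le C/\mathcal E,$$
where the last step uses the two cases and $\mathcal E\le\bar\Delta/b$.

Apply Claim 1.7 with $\delta'=\delta\,\mathbb P(\mathcal I)/3$, and take $T_0$ large enough that (6) fails with probability at most $\delta'$. Together with the choice of $K$, the total conditional failure probability is at most $\delta$. ∎

## 6 Implications for BOIDP

All statements in this section use the setting of Sec. 3. They hold for large $T$, with probability at least $1-\delta$ conditionally on $\mathcal I$.

### 6.1 What other sampling rules achieve

We first record two benchmarks. Their exponents are classical for Hölder classes [15, 16]. We give a proof so that the comparison with rule (1) is made in the same model.

**Theorem 2 (Benchmarks).** *Every sampling rule and recommendation that depend on $Q$ only through $\max_AQ$ and the observations have error at least $cT^{-1+1/m}$. Some rule that does not use $h$ has error at most $CT^{-1+1/m}\log T$. Some non-adaptive grid has error at most $CT^{-2(m-1)/(2m+d)}\log T$.*

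*Proof.* For the lower bound, take $\ell=T^{-1/(2m)}$ in Claim 1.7. The left side of (13) is at most $10T\ell^2=10/\varepsilon^2$, whatever the tests are.

For the upper bounds, we use a bounded number of stages with equal budgets. A stage begins with a cube $B\subset A$ of side $\rho\ge T^{-1/(2m)}$, and the first cube is $A$. Put $\ell=(\rho^d/T)^{1/(2m+d)}\le\rho$. Split $B$ into cubes of side $\asymp\ell$ and test all their nodes equally often. Each node receives at least $c\ell^{-2m}$ tests, so (5) gives $\tau_t\le C\ell^{m-1}$ on $B$ at the end of the stage.

Assume $Q\in\mathcal Q_K$, (6), and $a^*\in B$. By (12), a maximizer of $\mu_t$ over $B$ has error at most $C\zeta^2\ell^{2m-2}$. For $B=A$, this is the bound for the non-adaptive grid. The distance from this maximizer to $a^*$ is at most
$$C\zeta\ell^{m-1}\le C\zeta\rho\,T^{-(m-2)/(2m+d)}.$$
Let $\rho'=\max\{T^{-1/(2m)},\ \rho T^{-(m-2)/(4m+2d)}\}$. For the next stage, take a cube in $A$ of side $\rho'$ containing every point of $A$ within $\rho'/2$ of this maximizer. It contains $a^*$.

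After a bounded number of stages, $\rho=\ell=T^{-1/(2m)}$. The error of that stage is at most $C\zeta^2T^{-1+1/m}$. ∎

### 6.2 Choosing the heuristic

**Corollary 3.** *Let $\xi=\min\{1-\frac1m,\ \frac12+\frac m{2m+d}\}$. For every slack $\Delta\in[0,1]$, every recommendation following rule (1) has error at least $cT^{-\xi}$. With $\Delta=T^{\xi-1}$, a maximizer of $\mu_T$ has error at most $CT^{-\xi}\log^2T$. The exponent $\xi$ equals the optimal exponent $1-1/m$ if and only if $d\le4m/(m-2)$.*

*Proof.* Put
$$u=\bar\Delta/b=\max\{T^{-1/2},\ \bar\Delta(J_2/T)^{1/p}\},$$
so that $\mathcal E=\max\{u^2/\bar\Delta,\ u^{2-2/m}\}$. The first term defining $u$ gives $u^{2-2/m}\ge T^{-1+1/m}$. Multiplying the two terms and using $J_2\ge c$ gives $u^2/\bar\Delta\ge cT^{-1/2-1/p}$. Since $1/p=m/(2m+d)$, Theorem 1(a) gives the lower bound.

The identity $p(\frac12-\frac1m)=1+\frac{\alpha-2}{m}$ shows that $\xi=1-1/m$ exactly when $\alpha\le2$. This is the condition $d\le4m/(m-2)$.

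If $\alpha\le2$, the proposed slack is $T^{-1/m}$. Then $J_2\le C\Delta^{\alpha-2}\log T$ and $p+\alpha-2=d/2$, so $u^p\le CT^{-p/2}\log T$. If $\alpha>2$, the proposed slack is $T^{1/p-1/2}$ and $J_2\le C$, so $u\le CT^{-1/2}$. In both cases $\mathcal E\le CT^{-\xi}\log T$, and Theorem 1(b) applies. ∎

We have $\xi>1/2$, whereas Theorem 1 gives error at least $cT^{-1/2}/\log^2T$ at $\Delta=0$. So a planner using rule (1) that knew the exact value would gain a power of $T$ by overstating it by $T^{\xi-1}$.

### 6.3 Focusing with a fixed heuristic

**Corollary 4.** *Fix $\Delta\in(0,1]$. Then $\mathcal E$ has order $T^{-2(m-1)/(2m+d)}$, with constants depending on $\Delta$. Once $T$ exceeds a threshold depending on $\Delta$,*
$$\frac{R_T}{T}\asymp\begin{cases}\Delta,&\alpha<1,\\ \Delta\log(2/\Delta),&\alpha=1,\\ \Delta^{2-\alpha},&1<\alpha<2,\\ 1/\log(2/\Delta),&\alpha=2,\\ 1,&\alpha>2,\end{cases}$$
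*with constants independent of $\Delta$. Moreover, $\nu\sqrt{\eta_T/T}\ge cR_T/T$.*

*Proof.* Since $p>2$, we have $b^p=T/J_2$ for large $T$. This gives the order of $\mathcal E$. Theorem 1(b) gives $R_T/T\asymp\Delta+J_1/J_2\asymp J_1/J_2$, and evaluating the two integrals gives the five cases.

By (7), $R_T\le2\nu\sum_t\sigma_{t-1}(a_t)$. Lemmas 5.3 and 5.4 of [11] give $\sum_t\sigma_{t-1}^2(a_t)\le C\eta_T$. The last statement follows by Cauchy–Schwarz. ∎

With a fixed heuristic, the expression in Theorem 1 of [1] therefore does not tend to zero. The error of the posterior-mean maximizer does tend to zero, with the same exponent as the non-adaptive grid.

Tightening a fixed heuristic reduces the long-run average regret proportionally when $d<2m/(m-2)$. When $d>4m/(m-2)$, it reduces it by at most a constant factor. In that range $R_T\ge cT$ and $r\le C$, so a constant fraction of the tests has error bounded below by a constant independent of $\Delta$. For $m=5/2$ the two thresholds are $10$ and $20$. For $m>10$, the second is already exceeded at $d=5$.

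## 7 Conclusion

For noisy tests of a Matérn function with smoothness $m>2$ and an interior maximizer, we have determined the error of BOIDP's sequential action selection up to logarithms, for every slack in $[0,1]$. Choosing the heuristic well improves the error to $T^{-\xi}$ and no further. In more than $4m/(m-2)$ dimensions, the optimal rate requires a different rule.

Our results concern one call of the optimizer. They do not cover the batch rule of [1], noise-free tests, boundary maximizers, targets that change during a run, or the propagation of the upper bounds through RTDP.
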